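# Tight Dimension-Free Last-Iterate Rates for Nonconvex SGD using I.I.D. Stochastic Learning Rates under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic learning rate multiplies the stepsize of Stochastic Gradient Descent by a random factor $u$. Mamalis, Stipanović and Voulgaris proposed that the mean and variance of this factor improve nonconvex convergence rates. This paper shows that, for the last iterate, the relevant quantity is a logarithmic moment. Assume a smooth objective, strong growth, mean-square smooth samples, a constant stepsize in the usual descent range, and i.i.d. factors in $[0,1]$ with positive mean. Then the worst case of $\mathbb E\|\nabla f(x_k)\|^2$, over problems of all dimensions with bounded initial gap, has exact order
$$\big(1+\mathbb E\min\{k,\log(1/u)\}\big)^{-1/2}.$$
It tends to zero if and only if $\mathbb E\log(1/u)=\infty$. The lower bound uses a smooth objective that counts the steps of gradient descent. The same construction gives, for each $k$, one objective whose gradient at step $k$ has constant size for every learning-rate sequence in a given compact subinterval of $(0,\infty)$. If strong growth is relaxed to general expected smoothness, no independent learning rates in $[0,1/L]$ have a dimension-free last-iterate rate.

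## 1 Introduction

Stochastic Gradient Descent (SGD) is usually run for a prescribed number of iterations, after which the last iterate is returned. The standard guarantees for smooth nonconvex objectives concern a different point: the iterate with the smallest gradient, or one drawn at random. The reason is that the objective may have a steep region exactly where the algorithm will be at the final iteration.

Mamalis, Stipanović and Voulgaris [9] replace the stepsize $\eta_t$ by $\eta_tu_t$, where the *stochasticity factor* (SF) $u_t$ is a random variable whose law is chosen by the user. They call this a Multiplicative-Stochastic-Learning-Rate (MSLR) scheme, and UMSLR when the SF is uniform. Their thesis is that moments of the SF enter the convergence rate and can improve it. This work asks how far that thesis can be taken.

For the best iterate there is little room. The almost-sure (a.s.) bound of [9] is $\min_{t<k}\|\nabla f(x_t)\|^2=o(1/\sum_{t<k}\eta_t)$, multiplied by an expression in the mean and variance of the SF. Under the hypotheses of [9] that expression stays between two positive constants, so the rate coincides with the deterministic one in [11]. For the last iterate the situation is different, because a random learning rate hides where the algorithm will be at time $k$.

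Last-iterate gradients are known to converge a.s., without a rate, under classical stepsize conditions [4, 8]. Ghadimi and Lan [6] obtain a rate by stopping at a random time. The closest work is that of Drori and Shamir [5, Theorem 1]. They rule out dimension-free guarantees at a fixed iterate for a broad class of deterministic update rules. They also remark that additive random perturbations can be made negligible by raising the dimension. An SF cannot be removed in this way, since it acts along the gradient. Random stepsizes are known to accelerate gradient descent on classes of convex problems [2, 12], and nearly tight a.s. last-iterate rates for convex SGD appear in [10]. These results do not cover the nonconvex question.

In summary, this work determines when i.i.d. stochastic learning rates overcome the obstruction of [5], and by how much. The contributions are:

- **An exact rate.** Under strong growth, mean-square smoothness and a constant stepsize in the descent range, matching upper and lower bounds are proved for every i.i.d. SF in $[0,1]$ with positive mean. Every polynomial exponent in $[0,1/2]$ occurs.
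- **An objective that counts steps.** For each $k$, a single objective and starting point give a large gradient at step $k$ for *all* learning-rate sequences between two given positive bounds. In [5] the starting point is fitted to one deterministic rule. Here the sequence may be random, adaptive, or optimized with full knowledge of the objective.
- **Necessity of strong growth.** If either of the other two constants in the Expected Smoothness condition is positive, then no independent learning rates in $[0,1/L]$ give a dimension-free last-iterate rate, even if their laws vary with time.

Section 2 gives the setting. Section 3 states and proves the main theorem. Section 4 evaluates the rate for particular SFs and shows that the a.s. bound of [9] is sharp. Section 5 lists open questions.

## 2 Problem Formulation and Assumptions

Fix $L,\Delta>0$. A *problem* consists of a dimension $d$, a point $x_0\in\mathbb R^d$, and differentiable functions $f_v$ indexed by a random sample $v$. The objective $f=\mathbb E_v[f_v]$ is required to be $L$-smooth, to attain its minimum $f_*$, and to satisfy $\nabla f=\mathbb E_v[\nabla f_v]$ and $f(x_0)-f_*\le\Delta$. The iteration is
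$$x_{t+1}=x_t-\gamma_t\nabla f_{v_t}(x_t),\qquad \gamma_t=\eta_tu_t. \tag{1}$$
The stepsizes $\eta_t$ are deterministic. The samples $v_t$ are i.i.d. and independent of the SFs. The first assumption is due to [7] and is the one used in [9].

**Assumption 1 (Expected Smoothness).** For constants $A,C\ge0$ and $B\ge1$, and all $x$,
$$\mathbb E_v\|\nabla f_v(x)\|^2\le A(f(x)-f_*)+B\|\nabla f(x)\|^2+C.$$

The case $A=C=0$ is called *strong growth*.

**Assumption 2 (Mean-square smoothness).** For a constant $\bar L\ge L$ and all $x,x'$,
$$\mathbb E_v\|\nabla f_v(x)-\nabla f_v(x')\|^2\le\bar L^2\|x-x'\|^2 .$$

A problem is *noise-free* if $f_v=f$ for all $v$. Such a problem satisfies both assumptions for all admissible constants. For a random variable $u\in[0,1]$, with $\log(1/0)=\infty$, define
$$\Lambda_k=1+\mathbb E\min\{k,\log(1/u)\}.$$

The lower bounds use the following rescaling. For $L_1,\mu>0$ put
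$$\tilde f_v(x)=\frac{\mu L_1}{L}\,f_v\Big(\frac{Lx}{\sqrt\mu\,L_1}\Big). \tag{2}$$
This turns $L_1$-smooth functions into $L$-smooth ones. Iteration (1) on $\tilde f_v$ with learning rates $\gamma_t$ corresponds to (1) on $f_v$ with learning rates $\gamma_tL/L_1$. Squared gradients are multiplied by $\mu$, and function values by $\mu L_1/L$.

Two $C^\infty$ functions $\phi,\beta:\mathbb R\to[0,1]$ are fixed throughout. The cutoff $\phi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\phi'|\le2$. The bump $\beta$ vanishes outside $(-1,1)$, is at least $1/2$ on $[-1/2,1/2]$, and satisfies $\sum_{i\in\mathbb Z}\beta(\xi-i)=1$ for all $\xi$.

## 3 Nonconvex SGD Last-Iterate Convergence Rates

**Theorem 1.** Consider the iterates of (1), and let $k\ge1$.

*1.1.* Let $A=C=0$ and $\eta_t=\eta\in(0,1/(BL)]$. Let the $u_t$ be i.i.d. copies of $u\in[0,1]$, with $\mathbb E[u]>0$.

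*1.1a.* Every problem satisfying Assumptions 1 and 2 has
$$\mathbb E\|\nabla f(x_k)\|^2\le\frac{13\sqrt{1+\eta\bar L}}{\eta\,\mathbb E[u]}\cdot\frac{\Delta}{\sqrt{\Lambda_k}}.$$

*1.1b.* There is a noise-free problem with
$$\mathbb E\|\nabla f(x_k)\|^2\ge\frac{cL\Delta}{\sqrt{\Lambda_k}},$$
where $c>0$ depends only on $\eta L\,\mathbb E[u]$.

*1.2.* Let $0<c_1\le c_2<\infty$. There is a noise-free problem such that
$$\|\nabla f(x_k)\|^2\ge cL\Delta\qquad\text{for all }(\gamma_0,\dots,\gamma_{k-1})\in[c_1/L,\,c_2/L]^k,$$
where $c>0$ depends only on $c_1$ and $c_2$.

*1.3.* Let $A+C>0$. Let $\gamma_0,\dots,\gamma_{k-1}\in[0,1/L]$ be independent, with arbitrary laws. There is a finite-sum problem with $L$-smooth $f_v$, satisfying Assumption 1 with $B=1$, such that with probability at least $1/2$,
$$\|\nabla f(x_k)\|^2\ge c\min\{L\Delta,\ A\Delta+C\},$$
where $c>0$ is an absolute constant.

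Three comments precede the proof. First, the logarithm has a simple origin. A step of size $u$, taken $n$ iterations before the end, changes the last iterate by at most about $ue^{O(n)}$. If $n$ is much smaller than $\log(1/u)$, the objective cannot react to that step in time. Up to constants, $\Lambda_k$ is one plus the expected number of such unnoticed steps, so the objective knows the iteration count only to within $\sqrt{\Lambda_k}$. The main content of the theorem is that all the other steps can be counted.

Second, the hard problems depend on $k$, and their dimension grows with $k$. The lower bounds therefore concern guarantees that are uniform in the problem and the dimension.

Finally, independence cannot be dropped from 1.3. The random stopping rule of [6] is the dependent SF $u_t=\mathbf 1\{t<R\}$, with $R$ a random index. With a stepsize tuned to $k$, it gives $\mathbb E\|\nabla f(x_k)\|^2=O(k^{-1/2})$ under bounded variance.

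The proof occupies the rest of this section.

### 3.1 Case 1a: the upper bound

The argument is a form of size biasing, as used in Poisson approximation [3]. Smoothness, strong growth and $\gamma_t\le1/(BL)$ give
$$\mathbb E_{v_t}[f(x_{t+1})]\le f(x_t)-\frac{\gamma_t}{2}\|\nabla f(x_t)\|^2. \tag{3}$$
Let $F=\mathbb E[f(x_{k+1})-f_*\mid u_0,\dots,u_k]$. For $0\le n\le k$, let $F^{(n)}$ be the same function of the SFs with $u_{k-n}$ replaced by $0$. By (3), both lie in $[0,\Delta]$. Moreover, $F^{(n)}$ is independent of $u_{k-n}$ and has mean $\mathbb E[f(x_k)-f_*]$.

Put $\rho=1+\eta\bar L$. Fix the SFs, and drive the two runs defining $F$ and $F^{(n)}$ by the same samples. Since $\|\nabla f\|^2\le2L(f-f_*)$, their $L^2$ distance just after step $k-n$ is at most $\eta u_{k-n}\sqrt{2BL\Delta}$. By Assumption 2, each later step multiplies this distance by at most $\rho$. The function $\sqrt{f-f_*}$ is $\sqrt{L/2}$-Lipschitz, and $\eta L\sqrt B\le1$. Hence $|\sqrt F-\sqrt{F^{(n)}}|\le\rho^nu_{k-n}\sqrt\Delta$, and so
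$$|F-F^{(n)}|\le2\Delta\rho^nu_{k-n}.$$

Let $I_n=\mathbf 1\{u_{k-n}\le(e\rho)^{-n}\}$, $X=\sum_{n=0}^kI_n$ and $\lambda=\mathbb E[X]$. Then $\lambda\ge1$ and $\operatorname{Var}[X]\le\lambda$. Therefore
$$\begin{aligned}
\lambda\,\mathbb E[f(x_k)-f(x_{k+1})]&=\sum_{n=0}^k\mathbb E[I_nF^{(n)}]-\lambda\,\mathbb E[F]\\
&\le\operatorname{Cov}(X,F)+2\Delta\sum_{n\ge0}e^{-n}\le\frac\Delta2\sqrt\lambda+4\Delta .
\end{aligned}$$
Since $\log(e\rho)\le\rho$, one also has $\lambda\ge\rho^{-1}\mathbb E\min\{k,\log(1/u)\}$. Thus $\lambda\ge\Lambda_k/(2\rho)$. Together with (3), this gives
$$\frac{\eta\,\mathbb E[u]}2\,\mathbb E\|\nabla f(x_k)\|^2\le\frac{9\Delta}{2\sqrt\lambda}\le\frac{9\Delta}{2}\sqrt{\frac{2\rho}{\Lambda_k}},$$
which proves 1.1a.

### 3.2 An objective that counts steps

Given $Q\ge1$, set
$$M=5Q,\qquad\nu=\frac1{200M},\qquad\epsilon=\frac\nu{10},\qquad\kappa=\frac\epsilon{1600}.$$
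Let $r_0$ be large, and put $r_j=r_0(1+\epsilon)^j$ for real $j$. Define $\ell(s)$ by $r_{\ell(s)}=s$. The functions $\theta_j(s)=\beta(\ell(s)-j)$, $j\in\mathbb Z$, form a partition of unity on $(0,\infty)$, and $\theta_j$ vanishes outside $(r_{j-1},r_{j+1})$.

For each integer $j\ge0$ choose $a_j\in[e^{-\kappa r_j},r_j^{-2}]$ and $q_j\in[1,Q]$. Put
$$g_j(\xi)=\frac{q_j}{\sqrt{\xi^2+a_j^2}},\qquad\chi_j(\xi)=\xi g_j(\xi).$$
A step of size $\gamma$ will be counted with weight $\chi_j(\gamma)$. For $\gamma\in[0,1]$,
$$\gamma/2\le\chi_j(\gamma)\le q_j,\qquad q_j-\chi_j(\gamma)\le q_j\min\{1,a_j/\gamma\}. \tag{4}$$

In Sections 3.2–3.4, constants in $O(\cdot)$ depend only on $Q$. In particular, for each fixed $p>0$, the sum $\sum_{j\ge0}O(r_j^{-p})=O(r_0^{-p})$ can be made arbitrarily small by the choice of $r_0$.

**Lemma 1.** There is an absolute constant $L_0\ge1$ with the following property. Let $r_0$ be sufficiently large in terms of $Q$, and let $K\ge2Mr_1$. Then there exist:

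- an integer $J\ge0$ with $r_J\le K$;
- a compactly supported, $L_0$-smooth, $C^\infty$ function $f$ with $\sup f-\inf f\le L_0$;
- a point $x_0$ with first coordinate $1/r_J$,

such that the following holds for every sequence $\gamma_t\in[0,1]$ with $\sum_t\gamma_t=\infty$.

Let $y_t$ be the first coordinate of the gradient descent iterate $x_t$. Put $s_t=1/y_t$ and $T=\min\{t:s_t<4\}$. For $0\le j\le J$ put
$$\Gamma_j=\sum_{t<T}\theta_j(s_t)\gamma_t,\qquad N_j=\sum_{t<T}\theta_j(s_t)\chi_j(\gamma_t).$$

(i) For $t<T$, one has $\nu\gamma_t/2\le s_t-s_{t+1}\le2\gamma_t$ and $\|\nabla f(x_t)\|\ge\nu/(2s_t^2)$.

(ii) For every $j$, one has $\epsilon r_j/16\le\Gamma_j\le5\epsilon r_j/\nu$.

(iii) If $N_j\le Q\Gamma_j$ for every $j$, then $0\le K-\sum_{j=0}^JN_j\le6Mr_0$.

The quantity $s_t$ is a countdown clock, which passes through the stages $j=J,\dots,0$. The objective regulates the speed of this clock so that it runs out when the weighted step count is close to $K$.

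*Proof.* **Step 1: construction.** Choose $J\ge0$ so that $\bar b:=K/(Mr_{J+1})\in[2,3]$. Put
$$h_j=a_j^4,\qquad\delta_j=a_j^{12},\qquad\omega_j=r_j^{-1/4},\qquad\zeta_j(s)=\beta\big(4(\ell(s)-j)+9\big).$$
The function $\zeta_j$ vanishes outside $(r_{j-5/2},r_{j-2})$.

The variable is $x=(y,(w_j,z_j)_{j=0}^J)$, and $x_0=(1/r_J,0)$. Here $z_j\in\mathbb R^2$, and $w_j$ has one coordinate $w_{j,i}$ for each integer $i$ with $ih_j\in[r_{j-1}-h_j,\,r_{j+1}+h_j]$.

Fix a $C^\infty$ function $\sigma:\mathbb R\to[\nu,1]$ that equals $1$ on $(-\infty,3]$ and $\nu$ on $[4,\infty)$. Fix a compactly supported $C^\infty$ function $b$ on $\mathbb R^2$ that equals the slope $z^{(2)}/z^{(1)}$ on the set
$$\{z:\ 1/2\le\|z\|\le5,\ |z^{(2)}|\le8z^{(1)}\}.$$
Write $b_j=b(z_j/\omega_j)$ for $0\le j\le J$, and $b_j=\bar b$ for $j>J$. Define
$$G_j=\sum_{i:\ ih_j\in[r_{j-1},r_{j+1}]}\theta_j(ih_j)\,\frac{w_{j,i}}{\delta_j}\;g_j\Big(\frac{w_{j,i-1}+w_{j,i}+w_{j,i+1}}{\delta_j}\Big),\qquad H_j=(1+\epsilon)b_{j+1}-\frac{G_j}{Mr_j}.$$

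Below, $s=1/y$. All functions of a reciprocal are extended by zero to nonpositive arguments. These extensions are smooth, because the supports are compact in $(0,\infty)$. Let
$$\begin{aligned}
D_j&=-\delta_j\sum_i\beta(s/h_j-i)\,w_{j,i},&\qquad W_j&=-a_j^{100}\,\zeta_j(s)\,\langle z_j,(1,H_j)\rangle,\\
R_j&=-\int_0^{\|z_j\|}\xi\,\phi(\xi/\omega_j)\,d\xi,&\qquad P_j&=(1-\sigma(b_j))\int_0^y\xi^2\,\theta_{j-4}(1/\xi)\,d\xi,
\end{aligned}$$
and
$$f(x)=\phi(\|x\|)\Big(-\frac{y^3}3+\sum_{j=0}^J(D_j+W_j+R_j+P_j)\Big).$$
The term $D_j$ records in $w_j$ where the clock lands. The term $W_j$ writes the remaining count into the slope of $z_j$. The term $R_j$ amplifies $z_j$, and $P_j$ uses its slope to set the speed of the clock.

Let $\|\cdot\|_{C^2}$ denote the largest of the suprema, over $\|x\|\le2$, of the absolute value, the gradient norm and the Hessian operator norm. Recall that $r_j^2\le1/a_j$.

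At most two terms of $D_j$ are nonzero at any point, and the first two $y$-derivatives of $\beta(s/h_j-i)$ are $O(r_j^4/h_j^2)=O(a_j^{-10})$. The sum $G_j$ has $O(a_j^{-5})$ terms, each of $C^2$ norm $O(\delta_j^{-3}a_j^{-3})$. The function $\zeta_j(1/y)$ has $C^2$ norm $O(r_j^2)$. The first and second derivatives of $b_j$ are $O(\omega_j^{-1})$ and $O(\omega_j^{-2})$. The integral in $P_j$ and its first two derivatives are $O(r_j^{-3})$, $O(r_j^{-2})$ and $O(r_j^{-1})$. Hence
$$\begin{gathered}
\|D_j\|_{C^2}=O(a_j^2),\qquad\|G_j\|_{C^2}=O(a_j^{-44}),\qquad\|W_j\|_{C^2}=O(a_j^{55}),\\
\|P_j\|_{C^2}=O(r_j^{-1}),\qquad\|\nabla_{z_j}P_j\|=O(r_j^{-11/4}).
\end{gathered} \tag{5}$$
For large $r_0$, the sum $\sum_j(D_j+W_j+P_j)$ therefore has $C^2$ norm at most $1$. The function $\sum_jR_j$ and its gradient vanish at $0$, and its Hessian is block diagonal with blocks bounded by an absolute constant. This gives the absolute constant $L_0$.

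**Step 2: the clock.** Suppose that $\|x_t\|<1$ and $0<y_t\le1/4$. Then $-\partial_yf(x_t)=y_t^2V_t'$, where $V_t'$ differs from
$$V_t=1-\sum_{j=0}^J\theta_{j-4}(s_t)\big(1-\sigma(b_j)\big)\in[\nu,1]$$
only through the terms $D_j$ and $W_j$. These terms vanish for $s\ge r_{j+2}$. By (5), $|V_t'-V_t|\le\sum_jO(r_j^2a_j^2)\le\nu/4$. Since $s_t-s_{t+1}=\gamma_tV_t'/(1+\gamma_tV_t'y_t)$,
$$\tfrac12V_t\gamma_t\le s_t-s_{t+1}\le2V_t\gamma_t. \tag{6}$$
As long as (6) holds, every interval $I\subset[4,\infty)$ satisfies
$$\sum_{t:\,s_t\in I}\gamma_t\le1+\frac{2|I|}V\qquad\text{if }V_t\ge V\text{ whenever }s_t\in I. \tag{7}$$

In particular, the learning rates at times with $s_t\le r_{j+2}$ sum to $O(r_j)$. At all other times $D_j$, $W_j$ and $P_j$ have zero gradient. The total lengths of the displacements caused by these terms are thus
$$O(r_j\delta_j)\ \text{ for }D_j\text{ on }w_j,\qquad O(a_j^{54})\ \text{ for }W_j\text{ on any block},\qquad O(r_j^{-7/4})\ \text{ for }P_j\text{ on }z_j. \tag{8}$$
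The term $R_j$ multiplies $z_j$ by $1+\gamma_t\phi(\|z_j\|/\omega_j)$. This factor lies in $[1,2]$, and equals $1$ when $\|z_j\|\ge2\omega_j$. With (8), this gives $\|z_j\|\le5\omega_j$.

Also $0<y_{t+1}<1/2$, so $\|x_{t+1}\|<1$ when $r_0$ is large. By induction, all these estimates hold for every $t<T$. This proves (i), and shows that $T<\infty$.

A step lowers $s$ by at most $2$. Hence every interval $I\subset[4,r_J]$ satisfies
$$\sum_{t:\,s_t\in I}\gamma_t\ge\frac{|I|-2}{2V}\qquad\text{if }V_t\le V\text{ whenever }s_t\in I. \tag{9}$$
The interval $[r_{j-1},r_{j+1}]$ has length at most $2\epsilon r_j$. One has $\theta_j\ge1/2$ on $[r_{j-1/2},r_j]$, which has length at least $\epsilon r_j/3$. So if $\nu\le V_-\le V_t\le V_+\le1$ whenever $s_t\in[r_{j-1},r_{j+1}]$, then
$$\frac{\epsilon r_j}{16V_+}\le\Gamma_j\le\frac{5\epsilon r_j}{V_-}. \tag{10}$$
This proves (ii).

**Step 3: reading the count.** The claim is that
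$$G_j=N_j+O(r_j^{-3})\qquad\text{at all times }t<T\text{ with }s_t\le r_{j-2}. \tag{11}$$
Drop the index $j$ from $a,h,\delta,g$. Put
$$\bar w_i=\sum_{t<T}\gamma_t\,\beta(s_t/h-i),\qquad m_i=\bar w_{i-1}+\bar w_i+\bar w_{i+1}.$$
At the times in (11), the clock has passed the support of $D_j$. By (8), $w_j$ is then within $O(a^{54})$ of $\delta\bar w$. By (5),
$$G_j=\sum_i\theta_j(ih)\sum_{t<T}\gamma_t\,\beta(s_t/h-i)\,g(m_i)+O(a^{10}). \tag{12}$$

Let $S_i=\{t<T:|s_t-ih|<2h\}$. If $\beta(s_t/h-i)>0$, then the three bumps defining $m_i$ sum to $1$ at $s_t$. Hence
$$0\le m_i-\gamma_t\le\sum_{t'\in S_i\setminus\{t\}}\gamma_{t'}.$$
By (6), the learning rates indexed by $S_i$, except the last one, sum to at most $8h/\nu$. Therefore
$$\sum_{t,t'\in S_i,\ t\ne t'}\gamma_t\gamma_{t'}\le\frac{16h}\nu\sum_{t\in S_i}\gamma_t .$$
Each time belongs to at most four sets $S_i$, the relevant learning rates sum to $O(r_j)$, and $g$ is $O(a^{-2})$-Lipschitz. So replacing $g(m_i)$ by $g(\gamma_t)$ in (12) costs $O(a^{-2}hr_j)$.

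Next, $\sum_i\theta_j(ih)\beta(s_t/h-i)=\theta_j(s_t)+O(h)$, and the error vanishes for $s_t\ge r_{j+2}$. This replacement costs $O(a^{-1}hr_j)$ and leaves exactly $N_j$. Both costs are $O(r_j^{-3})$, which proves (11).

**Step 4: storing the count.** Define the ideal register values by
$$b_j^*=\frac{K-\sum_{i=j}^JN_i}{Mr_j}\quad(0\le j\le J),\qquad b_j^*=\bar b\quad(j>J).$$
Let $d_j$ be the supremum of $Mr_j|b_j-b_j^*|$ over the times $t<T$ with $s_t\le r_{j-3}$. Thus $d_j=0$ for $j>J$. The claim is that, for $0\le j\le J$,
$$b_j^*\in[1,6]\ \text{ and }\ d_{j+1}\le1\quad\Longrightarrow\quad d_j\le d_{j+1}+O(r_j^{-1/2}). \tag{13}$$

While $s_t>r_{j-3}$, only $R_j$ and $W_j$ act on $z_j$. The first multiplies it by a scalar that is at least $1$. The second adds $\gamma_ta_j^{100}\zeta_j(s_t)(1,H_j)$. Whenever this vector is nonzero, $s_t\le r_{j-2}$, so (11) gives
$$Mr_j|H_j-b_j^*|\le d_{j+1}+O(r_j^{-3}).$$
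The slope of $z_j$ is a convex combination of these values of $H_j$, and obeys the same bound.

By (9), $\sum_t\gamma_t\zeta_j(s_t)\ge1$ for large $r_0$. So $\|z_j\|\ge a_j^{100}$ when the clock first reaches or passes $r_{j-5/2}$. Again by (9), the learning rates at times with $s_t\in(r_{j-3},r_{j-5/2}]$ sum to at least $\epsilon r_j/8$. At these times $\|z_j\|$ does not decrease, and it is multiplied by $1+\gamma_t\ge e^{\gamma_t/2}$ whenever it is at most $\omega_j$. The choice of $\kappa$ gives
$$a_j^{100}e^{\epsilon r_j/16}\ge1.$$
Hence $\|z_j\|\ge\omega_j$ at the first time with $s_t\le r_{j-3}$.

From then on, $R_j$ preserves the direction of $z_j$ and does not shrink it. By (8), the other terms displace $z_j$ by $O(r_j^{-7/4})$ in total. So $\omega_j/2\le\|z_j\|\le5\omega_j$, and the angle of $z_j$ changes by $O(r_j^{-7/4}/\omega_j)=O(r_j^{-3/2})$. Its slope starts in $[0,7]$, and therefore also changes by $O(r_j^{-3/2})$. Thus $z_j/\omega_j$ stays in the set where $b$ equals the slope, and (13) follows.

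**Step 5: feedback.** Assume that $N_j\le Q\Gamma_j$ for all $j$. It is shown by downward induction that $b_j^*\in[1,6]$ for every $j$.

Suppose this holds for all indices above $j$. Repeated use of (13) gives $d_i=O(r_0^{-1/2})\le1$ for all $i>j$. For $j\le i\le J$,
$$b_i^*-b_{i+1}^*=\epsilon b_{i+1}^*-\frac{N_i}{Mr_i}. \tag{14}$$
By (ii), both terms on the right lie in $[0,1/10]$. So $|b_i^*-b_{i+1}^*|\le1/10$ for all $i\ge j$.

Whenever $s_t\in[r_{j-1},r_{j+1}]$, the speed $V_t$ is a convex combination of the values $\sigma(b_i)$ with $i\in\{j+3,j+4,j+5\}$. This includes indices $i>J$, since $\sigma(\bar b)=1$. Each index with positive weight has $s_t\le r_{i-3}$, and hence
$$|b_i-b_{j+1}^*|\le\frac4{10}+\frac1{Mr_i}\le1.$$
There are three possibilities.

- If $b_{j+1}^*<2$, then $V_t=1$ at all these times. By (10), $N_j\le Q\Gamma_j\le\epsilon Mr_j$. So (14) gives $b_j^*\ge b_{j+1}^*$.
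- If $b_{j+1}^*>5$, then $V_t=\nu$ at all these times. By (4) and (10), $N_j\ge\epsilon r_j/(32\nu)\ge6\epsilon Mr_j$. So (14) gives $b_j^*\le b_{j+1}^*$.
- If $b_{j+1}^*\in[2,5]$, the bound $|b_j^*-b_{j+1}^*|\le1/10$ suffices.

In each case $b_j^*\in[1,6]$. Taking $j=0$ proves (iii). $\square$

Both applications use the following notation. Let $\tau$ be the first time with $s_t\le r_0$, and put $n_j=\sum_{t<T}\theta_j(s_t)$. By (i), $\tau<T$. The weights $\theta_0,\dots,\theta_J$ sum to $1$ on $[r_0,r_J]$, and only $\theta_0$ can be nonzero below $r_0$. Thus
$$\tau\le\sum_{j=0}^Jn_j\le\tau+n_0. \tag{15}$$

### 3.3 Case 1b: the lower bound for i.i.d. factors

Apply (2) with $L_1=L_0$ and $\mu=L\Delta/L_0^2$. It suffices to treat the function of Lemma 1 with i.i.d. learning rates distributed as $\gamma=\eta Lu/L_0\in[0,1]$. Take
$$Q=\frac2{\mathbb E[\gamma]},\qquad a_j=e^{-\kappa r_j},\qquad\frac1{q_j}=\mathbb E\Big[\frac\gamma{\sqrt{\gamma^2+a_j^2}}\Big].$$
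Then $q_j\in[1,Q]$ and $\mathbb E[\chi_j(\gamma)]=1$.

The weight $\theta_j(s_t)\mathbf 1\{t<T\}$ is determined by $\gamma_0,\dots,\gamma_{t-1}$. So $\mathbb E[n_j]=\mathbb E[\Gamma_j]/\mathbb E[\gamma]=O(r_j)$. Moreover,
$$N_j-Q\Gamma_j+n_j=\sum_{t<T}\theta_j(s_t)\big(\chi_j(\gamma_t)-Q\gamma_t+1\big)$$
is a sum of martingale differences, with second moment $O(r_j)$. If $N_j>Q\Gamma_j$, this sum exceeds $n_j\ge\Gamma_j\ge\epsilon r_j/16$. By Chebyshev's inequality, that event has probability $O(1/r_j)$.

Now fix $r_0$, depending only on $Q$, so that the hypothesis of (iii) holds with probability at least $3/4$.

The variable $Z=\sum_j(N_j-n_j)$ is also a sum of martingale differences. By (4),
$$\operatorname{Var}[\chi_j(\gamma)]\le Q^2\big(\mathbb P(\gamma\le\sqrt{a_j})+a_j\big).$$
Since $\sum_j\theta_j\le1$, Jensen's inequality gives
$$\mathbb E[Z^2]\le\sum_{j=0}^J\mathbb E[n_j]\operatorname{Var}[\chi_j(\gamma)]
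=O\Big(1+\mathbb E\sum_{j=0}^Jr_j\,\mathbf 1\Big\{r_j\le\frac2\kappa\log\frac1\gamma\Big\}\Big)=O(\Lambda_K).$$
The last step uses that the $r_j$ form a geometric sequence, that $r_J\le K$, and that $\log(1/\gamma)\le\log(1/u)+\log Q$.

When the hypothesis of (iii) holds, (15) gives $|\tau-K|\le n_0+|Z|+6Mr_0$. By Markov's inequality there is a constant $K_1$, depending only on $Q$, such that
$$\mathbb P\big(|\tau-K|\le K_1\sqrt{\Lambda_K}\big)\ge\tfrac12 .$$

Choose $K=2k+K_2$, where the integer $K_2\ge2Mr_1$ is so large that $K_1\sqrt{n+1}\le n/2$ for all $n\ge K_2$. Since $\Lambda_K\le K+1$, some integer $k'\ge k$ satisfies
$$\mathbb P(\tau=k')\ge\frac1{4K_1\sqrt{\Lambda_K}+2}.$$
On this event, (i) gives $\|\nabla f(x_{k'})\|\ge\nu/(2r_0^2)$. Also $\Lambda_K\le(2+K_2)\Lambda_k$. Thus $\mathbb E\|\nabla f(x_{k'})\|^2\ge c/\sqrt{\Lambda_k}$, with $c>0$ depending only on $Q$.

Finally, condition on $x_{k'-k}$. The learning rates are i.i.d., so some deterministic starting point gives the same lower bound after exactly $k$ steps. Every starting point is admissible, because $\sup f-\inf f\le L_0$. This proves 1.1b.

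### 3.4 Case 2: all learning rates in an interval

Apply (2) with $L_1=\max\{L_0,c_2\}$ and $\mu=L\Delta/(L_0L_1)$. It suffices to treat learning rates in $[1/Q,1]$, where $Q=L_1/c_1$. Use Lemma 1 with
$$q_j=1,\qquad a_j=r_j^{-2},\qquad K=k+6Mr_0.$$

Take any sequence in $[1/Q,1]^k$, and extend it by $\gamma_t=1$ for $t\ge k$. Since $\chi_j(\gamma_t)\le1\le Q\gamma_t$, part (iii) applies and gives
$$k\le\sum_jN_j\le K.$$
All the weights $\theta_j$, $j\geq 0$, vanish at $s_{T-1}<6$. So $\sum_jN_j\le T-1$, and hence $k<T$.

By (4) and (ii),
$$n_j-N_j\le Qa_jn_j\le Q^2a_j\Gamma_j=O(1/r_j).$$
For large $r_0$, (15) then gives $\tau\le K+1$. By (i), $s_k\le r_0+2(K+1-k)$, and therefore
$$\|\nabla f(x_k)\|\ge\frac\nu{2(r_0+12Mr_0+2)^2}.$$
The right side depends only on $Q$. This proves 1.2.

### 3.5 Case 3: $A+C>0$

Here the sampling noise is used to raise the objective through previously untouched coordinates, an idea taken from [5, Theorem 2]. The gain in objective value is of order $\sum_t\gamma_t^2$. It pays for a steep region that is longer than the fluctuations of $\sum_t\gamma_t$.

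First let the $\gamma_t\in[0,1]$ be independent. For a parameter $U_0\ge20$, put
$$m=\sum_{t<k}\mathbb E[\gamma_t],\qquad U=U_0+\sum_{t<k}\mathbb E[\gamma_t^2].$$
Define three functions on $\mathbb R$.

- Let $\Phi(y)=\int_y^\infty\max\{\xi,0\}^2\phi(\xi/2)\,d\xi$. Then $0\le\Phi\le22$ and $0\le-\Phi'\le16$. Also $-\Phi'(y)=y^2$ on $[0,2]$.
- Let $\psi=1$ on $(-\infty,1]$. Let $-\psi'$ be the continuous trapezoid that equals $1/(400U)$ on $[2,400U+1]$ and vanishes outside $(1,400U+2)$. Then $\psi$ decreases to $0$, and $\psi(200U)\ge1/2$.
- Let $h$ be even, with $h(0)=0$ and $h'(\xi)=\operatorname{dist}(\xi,\{2^n:n\in\mathbb Z\})$ for $\xi>0$. Then $h$ is $1$-smooth and $h(2^n)=4^n/12$. So $\xi^2/48\le h(\xi)\le\xi^2/2$.

For $w\in\mathbb R^{2k^2}$, let $H(w)=\phi\big(\|w\|/(2\sqrt U)\big)\sum_ih(w_i)$. With $v=(i,\pm)$ uniformly distributed, define
$$f(y,w)=\Phi(y)+\psi(y)\big(U_0+H(w)\big),\qquad f_{(i,\pm)}=f\pm\phi\Big(\frac y{100U}\Big)\sin w_i .$$

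One has $0\le H\le8U$ and $|\psi'|,|\psi''|\le1/(400U)$. Both $\|\nabla H\|/\sqrt U$ and the Lipschitz constant of $\nabla H$ are bounded by absolute constants. So every $f_v$ is $L_1$-smooth for an absolute constant $L_1\ge1$. The minimum $f_*=0$ is attained. The noise vanishes for $y\ge200U$, and $f\ge U_0/2$ elsewhere. Hence
$$\mathbb E_v\|\nabla f_v-\nabla f\|^2\le\min\{2,\ 4(f-f_*)/U_0\}. \tag{16}$$

Start at $w=0$. Take $y_0=1/(m-3U)$ if $m\ge3U+1$, and $y_0=2$ otherwise. The initial gap is at most $3U_0$.

The probability that some coordinate is sampled twice is at most $1/4$. By Chebyshev's inequality, the conditions
$$\Big|\sum_{t<k}\gamma_t-m\Big|\le U,\qquad\frac U2\le U_0+\sum_{t<k}\gamma_t^2\le\frac{3U}2$$
fail with probability at most $5/U\le1/4$. The rest of the argument takes place on the remaining event, which has probability at least $1/2$.

*The coordinate $y$.* While $y_t\le100U$, the noise has no $y$-component. While $y_t\le1$,
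$$\gamma_t-\gamma_t^2\le\frac1{y_t}-\frac1{y_{t+1}}\le\gamma_t.$$
If $m\ge3U+1$, there is therefore a first time $n<k$ with $y_n>1$. It satisfies $y_n\le2$ and
$$U/2\le\sum_{n\le t<k}\gamma_t\le4U+1.$$
If $m<3U+1$, then $y_0=2$ and $\sum_{t<k}\gamma_t\le4U+1$. The speed $-\partial_yf$ always lies in $[0,17]$, and is at least $1$ on $[1,2]$. So in both cases
$$2\le y_k\le2+17(4U+1)<100U.$$

*The coordinates $w$.* The coordinate sampled at time $t$ moves from $0$ to $\pm\gamma_t$. At later times $t'$ it follows the map $w_i\mapsto w_i-\gamma_{t'}\psi(y_{t'})h'(w_i)$. This map is nondecreasing, moves points toward $0$, and fixes every $\pm2^n$. So $\gamma_t/2\le|w_i|\le\gamma_t$ from then on. In particular $\|w\|^2\le3U/2$, so by induction the cutoff in $H$ is never active.

It follows that $U_0+H\ge U/384$ at time $k$. Thus
$$|\partial_yf(x_k)|\ge\frac1{384\cdot400}.$$

It remains to apply (2) with suitable parameters.

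- If $C\ge A\Delta$, take $U_0=20$ and $\mu=\min\{C/2,\ L\Delta/(60L_1)\}$.
- If $C<A\Delta$, take $U_0=\max\{20,\ 4L/A\}$ and $\mu=L\Delta/(3U_0L_1)$.

In both cases the initial gap is at most $\Delta$, and (16) gives Assumption 1 with $B=1$. Also $\mu$ is at least an absolute constant times $\min\{L\Delta,A\Delta+C\}$. This proves 1.3 and completes the proof of Theorem 1. $\square$

## 4 Discussion on the Stochasticity Factor

In the setting of Theorem 1.1, let $\mathcal R_k$ be the supremum of $\mathbb E\|\nabla f(x_k)\|^2$ over all problems satisfying Assumptions 1 and 2. All parameters other than $k$ are held fixed.

**Proposition 1.** As $k\to\infty$:

(a) $\mathcal R_k\to0$ if and only if $\mathbb E\log(1/u)=\infty$.

(b) $\mathcal R_k=\Omega(k^{-1/2})$ for every SF. This order is attained if and only if $\mathbb P(u=0)>0$.

(c) Suppose that $\mathbb P(u\le e^{-\xi})=(1+\xi)^{-\alpha}$ for $\xi\ge0$. Then $\mathcal R_k=\Theta(k^{-(1-\alpha)/2})$ for $0<\alpha<1$, and $\mathcal R_k=\Theta((\log k)^{-1/2})$ for $\alpha=1$.

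*Proof.* By Theorem 1.1, $\mathcal R_k=\Theta(\Lambda_k^{-1/2})$. Moreover,
$$\Lambda_k=1+\int_0^k\mathbb P(u\le e^{-\xi})\,d\xi.$$
Thus $\Lambda_k$ increases to $1+\mathbb E\log(1/u)$, which gives (a). Also $\Lambda_k\le k+1$ and $\Lambda_k/k\to\mathbb P(u=0)$, which gives (b). Evaluating the integral gives (c). $\square$

Skipping each update with a fixed probability in $(0,1)$ is therefore order-optimal among these schemes. No SF with a bounded density gives any rate.

The mean and variance do not determine the outcome. The uniform law on $[0,1]$ has the same mean and variance as the law with mass $1/4$ at $0$ and mass $3/4$ at $2/3$. The first has $\mathcal R_k=\Theta(1)$, and the second has $\mathcal R_k=\Theta(k^{-1/2})$.

The UMSLR factors of [9] are not identically distributed, but they stay in a compact subinterval of $(0,\infty)$. With a constant stepsize, as in the experiments of [9], Theorem 1.2 shows that they have no dimension-free last-iterate rate.

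The next example, of a standard type, explains why Theorem 1 concerns a prescribed iteration. It shows that no SF in $[0,1]$ sharpens the a.s. best-iterate bound, and that none gives an a.s. last-iterate rate.

**Proposition 2.** Let $\eta_t\in(0,1/L]$, with $S_k=\sum_{t<k}\eta_t\to\infty$. Let $\varepsilon_k>0$ decrease to $0$. There is a noise-free problem on $\mathbb R$ such that, for every sequence $u_t\in[0,1]$, each of the inequalities
$$\min_{t\le k}|f'(x_t)|^2\ge\frac{\varepsilon_k}{S_k},\qquad|f'(x_k)|^2\ge\varepsilon_k$$
holds for infinitely many $k$.

*Proof.* Since $(\varepsilon_k)$ is arbitrary, rescaling reduces the claim to $L=1$. Choose $k_1<k_2<\cdots$ with $S_{k_1}>1$ and $\sum_i\varepsilon_{k_i}\le\Delta/4$. Put $p_i=(\varepsilon_{k_i}/S_{k_i})^{1/2}$.

Starting from $x_0=0$ and moving right, let $g=-f'$ have, for $i=1,2,\dots$, a low plateau of height $p_i$ and length $p_i(S_{k_i}+1)$, followed by a high plateau of height and length $\sqrt{\varepsilon_{k_i}}$. Join consecutive plateaus by segments of slope $\pm1$. If the total length is finite, put $g=0$ beyond it. Then $\int_0^\infty g\le4\sum_i\varepsilon_{k_i}\le\Delta$. Extend $f$ to the negative axis as a $1$-smooth function that attains the minimum value $f(0)-\Delta$.

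The iterates move to the right. Since $g$ is $1$-Lipschitz, a step from a point $x\le x'$ ends at or before $x'+g(x')$. Hence no plateau is skipped, and the $i$-th low plateau can only be entered within $p_i$ of its left end. The iterates $x_0,\dots,x_{k_i}$ therefore do not pass its right end. Up to that point $g\ge p_i$, which proves the first inequality at $k=k_i$.

If every high plateau is reached, the $i$-th is reached at a time $t>k_i$. At that time $|f'(x_t)|^2=\varepsilon_{k_i}\ge\varepsilon_t$. If some high plateau is never reached, $|f'(x_t)|$ stays bounded away from zero. The second inequality follows in both cases. $\square$

## 5 Conclusion and Future Work

This work identified the moment of the stochasticity factor that governs the dimension-free last-iterate rate of nonconvex SGD. For i.i.d. factors in $[0,1]$ with positive mean, a constant stepsize in the descent range, strong growth and mean-square smoothness, the rate has exact order $\Lambda_k^{-1/2}$. No such rate exists for learning rates in a compact subinterval of $(0,\infty)$, or for independent learning rates in $[0,1/L]$ when $A+C>0$.

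That gradient methods can be made to store information and compute with it is known in other settings [1]. Lemma 1 achieves this with an absolute smoothness constant and with learning rates unknown to the objective, at the price of a dimension that grows with $k$. The rate in a fixed dimension remains open, as do the rates for dependent factors that approach zero and for momentum methods.
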